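# Near-Tight Bounds on the Number of Users for Location-Safe Federated Radio Map Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated radio map construction keeps measurements on the devices, yet the uploads can disclose where the users are. This paper determines how many users location privacy requires. We consider a virtual obstacle model with $M$ cells, total wall length at most $W\in[\sqrt M,4M]$, known path-loss laws, and well-spread users who measure $J$ links each. The bounds are worst-case over cities and measurement noise, and match up to logarithmic factors at any small fixed map error. With $J_e=\min\{J,4M/W\}$, the number of users is $W/J_e$ without privacy, and $W/(\varepsilon\sqrt{J_e})$ under $(\varepsilon,\delta)$-differential privacy with a trusted aggregator, for $\varepsilon\le1$ and polynomially small $\delta$. If a computationally unbounded server reads every message and the users share no secret keys, the number is $W$, whatever $J$ is. Below order $W/\log M$, every accurate protocol lets the server locate a user in almost every zone of side about $M/W$. A decoy protocol prevents this with $\tilde O(W)$ users when the link distribution is public.

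## I. Introduction

A radio map predicts the channel gain between a ground position and an aerial base station (BS). Virtual obstacle models describe such a map through the obstacles that block the links [1], [2]. Phones can collect the required measurements cheaply, but each measurement is tied to the position of the phone. Federated learning does not remove this concern, because gradients also reveal positions [1], [3].

Tian, Chen, Chen and Kam [1] traced the leakage to the decay of the local gradient with distance from the user. They shaped the added noise to mislead a weighted centroid attacker. A later scheme tunes its noise against a learned attacker [4]. Neither work gives a guarantee against other attackers, or says what the best scheme could achieve. Lower bounds for local differential privacy (DP) [5] do not settle this, since a scheme may hide locations without satisfying DP.

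*How many users are needed to build an accurate map while hiding where they are?* The closest general result is due to Ghazi et al. [6]. By a computationally inefficient transformation, they show that $J$ independent samples per user save a factor $\sqrt J$ under central DP. That result does not apply here, because all links of a user start from one point, which is the secret.

In this paper, we obtain the following worst-case counts for cities of wall length at most $W$. They hold up to logarithmic factors, at small fixed error, under the assumptions of Section II.

| Requirement | Users | Case $W=\sqrt M\le J$ |
|---|---|---|
| No privacy | $W/J_e$ | $\operatorname{polylog}M$ |
| $(\varepsilon,\delta)$-DP, trusted aggregator | $W/(\varepsilon\sqrt{J_e})$ | $M^{1/4}/\varepsilon$ |
| Server reads all messages but identifies no user's zone | $W$ | $M^{1/2}$ |

The contributions are as follows.

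- We prove a leakage theorem for **every** interactive protocol without shared secret keys. It assumes nothing about the noise, the number of rounds or the message lengths. The attacker is the server, which uses only the transcript and the prior, with unlimited computation.
- We match this bound with a decoy protocol that needs a public link distribution. Thus a user who hides from such a server is, in the worst case, worth about one measurement.
- We give a polynomial-time DP algorithm for a trusted aggregator. It guarantees the error of the map itself, although the least-squares problem in [1] is nonconvex.
- We prove converses for the first two rows. For $J\le4M/W$ they hold with the sigmoid obstacles of [1] and independent Gaussian noise. For larger $J$ they use semi-transparent obstacles and noise shared among a user's links.

*Notation:* $C$ and $c$ are positive constants, absolute unless stated otherwise. $\tilde O$ hides factors polynomial in $1/\Delta$, $\kappa$, $\log(MQ)$ and $\log(1/\delta)$, which are defined below. $H_2$ is the binary entropy. Entropies are in bits, and $\log$ is the natural logarithm.

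## II. System Model

### A. A Radio Map Model with Bounded Wall Length

The area $[0,n]^2$ consists of $M=n^2\ge4$ unit cells with centers $\mathbf c_m$. A link $\mathbf p$ rises from a ground user to a BS. Let $\mathcal B(\mathbf p)$ be the set of cells under it. Let $z_m(\mathbf p)$ be its lowest height over cell $m$, rounded to one of $Q$ levels.

A *building* is a set $F$ of cells bounded by one closed curve, together with a nondecreasing transmission profile $\psi_F$ with values in $[0,1]$. A *city* is a collection of buildings whose perimeters sum to at most $W$. Its radio map is

$$\gamma(\mathbf p)=\gamma_1(\mathbf p)+\big(\gamma_0(\mathbf p)-\gamma_1(\mathbf p)\big)\prod_F\ \prod_{m\in F\cap\mathcal B(\mathbf p)}\psi_F(z_m(\mathbf p)).\tag{1}$$

The line-of-sight and blocked gains $\gamma_0,\gamma_1$ are known, and are rescaled so that $0\le\gamma_1\le\gamma_0\le1$. The lower bounds take $\gamma_0=1$ and $\gamma_1=0$, which corresponds to a constant gap in dB.

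The *segmented* and *smoothed* obstacles of [1] are $\psi(z)=\mathbb 1\{z>h\}$ and $\psi(z)=(1+e^{h-z})^{-1}$. We treat empty cells as transparent. Every height map is a city with $W=4M$. Throughout, $\sqrt M\le W\le4M$ and

$$\ell_0=4M/W,\qquad J_e=\min\{J,\ell_0\}.$$

The length $\ell_0$ is the scale of the mean free path between walls.

### B. Users and Measurements

The records of the $N$ users are i.i.d. Each consists of $J$ links $\mathbf p_j$ from one position, with measurements $y_j=\gamma(\mathbf p_j)+\xi_j$.

**Assumption 1 (Well-Spread Outdoor Users).** For some $\kappa\ge1$:

1. A user lies in any given cell with probability at most $\kappa/M$. No user lies in a building cell whose eight neighbors all belong to that building.
2. Given the position, the links are i.i.d., with azimuth density at most $\kappa/(2\pi)$.
3. Given the links, each $\xi_j$ has mean zero and $\mathbb P(|\xi_j|>t)\le2e^{-t^2/2}$. The $\xi_j$ of one user may be dependent.

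A protocol with output $\hat\gamma$ is *$\Delta$-accurate* if $\mathbb E(\hat\gamma(\mathbf p)-\gamma(\mathbf p))^2\le\Delta$ on a fresh link, for every city and noise law satisfying Assumption 1. The lower bounds hold even when the link distribution is known.

### C. Protocols and Privacy

In an *open protocol*, finitely many messages are exchanged, and the server sees all of them. Users have independent private randomness. The transcript $\Pi$ includes the server's own randomness and determines $\hat\gamma$. Gradient uploads with locally added noise, as in [1], form an open protocol.

A *trusted aggregator* receives the uploads and publishes only what the algorithm prescribes. The published output is $(\varepsilon,\delta)$-DP if, whenever one user's entire record is replaced, the two output laws satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$. We protect the entire record because the measurements are themselves a fingerprint of the position.

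## III. Radio Map Construction without Privacy

This section develops the tools shared by all our algorithms.

### A. A Sparse Parametrization

For each cell $m$ and level $l$, define the feature $x(\mathbf p)=\mathbb 1\{m\in\mathcal B(\mathbf p),\ z_m(\mathbf p)\le l\}$. Together with the zero feature, there are $D=MQ+1$ features. For weights $a\ge0$, put

$$\Lambda_a=\sum_xa(x)\,x,\qquad\gamma_a=\gamma_1+(\gamma_0-\gamma_1)e^{-\Lambda_a},\qquad w_a=\frac1{1+\Lambda_a}.$$

Fix a tolerance $\eta\in(0,1/4]$.

**Lemma 1 (Walls Determine the Map).** Let $K=CW\log M\log(1/\eta)$. For every city there is $a^\circ\ge0$ with $\|a^\circ\|_1=K$ such that $0\le\gamma_{a^\circ}-\gamma\le\eta$ on all links allowed by Assumption 1.

*Proof:* See Appendix A. ∎

### B. Statistics of Local Scores

Let $\bar y_j$ be $y_j$ clipped to $[-A,A]$, where $A=1+\sqrt{2\log(2/\eta)}$. Integrating the tail bound in Assumption 1 gives

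$$|\bar y_j|\le A,\qquad\big|\mathbb E[\bar y_j\mid\text{links}]-\gamma(\mathbf p_j)\big|\le\eta.\tag{2}$$

At weights $a$, a user forms the residuals $r_j=\gamma_a(\mathbf p_j)-\bar y_j+2\eta$. It then computes the *share* and the *score* of each feature:

$$\mu(x)=\frac1J\sum_jx(\mathbf p_j)w_a(\mathbf p_j),\qquad G(x)=\frac1J\sum_jx(\mathbf p_j)w_a(\mathbf p_j)\,r_j.\tag{3}$$

With $B=A+2$, we have $|G|\le B\mu$. Also, $\langle a,\mu\rangle\le1$.

**Lemma 2 (Local Score Statistics).** Let $\lambda=C\kappa^3\log M/M$.

(i) We have $\mu(x)^2\le\mu(x)/J+\nu(x)$, where $\nu(x)\ge0$ depends only on the links and $\mathbb E\nu(x)\le\lambda$.

(ii) Under (2), on each link, $\bar r=\mathbb E[r\mid\text{links}]$ satisfies

$$w_a(\Lambda_{a^\circ}-\Lambda_a)\,\bar r\ \ge\ \tfrac14(\gamma_a-\gamma)^2+\eta\,w_a\Lambda_{a^\circ}-5\eta.\tag{4}$$

*Proof:* See Appendix A. ∎

Part (i) quantifies the attenuation with distance observed in [1]. A user's share in a cell decays like the inverse distance, whose square sums to only $\log M$. Define

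$$v=1/J+K\lambda=\tilde O(1/J_e).$$

**Theorem 1 (Non-Private Construction).** Under Assumption 1, a polynomial-time protocol is $\Delta$-accurate with $N=\tilde O(W/J_e)$ users.

*Proof:* See Appendix B. ∎

## IV. Location Leakage in Every Open Protocol

### A. Accuracy Forces Exposure

Tile the area by square *zones* of side $R$, where $R$ divides $n$. Given a prior on cities, call a user *$\alpha$-exposed* if the server's posterior, given $\Pi$, assigns probability at least $1-\alpha$ to the zone where that user actually stands.

**Theorem 2 (Exposure).** For all $\alpha\in(0,1/2]$ and $\zeta\in(0,1]$ there are $c,R_0>0$ with the following property. Let $R\ge\max\{R_0,\zeta\ell_0\}$. There are a link distribution with uniformly placed users, and a prior on segmented cities with noise-free measurements, such that for every $J$ and every $c$-accurate open protocol with

$$N\le cW/\log M,$$

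the expected fraction of zones containing an $\alpha$-exposed user is at least $1-\alpha$.

*Proof:* See Appendices C and D. ∎

The proof draws several explanations of the transcript from the server's posterior. Since the map is accurate, they agree on nearly all obstacles. If they disagree about the users, they can be spliced into a scenario in which some zones contain no user. That scenario explains the transcript almost equally well, but has less entropy than the transcript reveals, which is impossible. The splicing rests on the product structure of transcripts used in cut-and-paste arguments [7].

When $R$ is of order $\ell_0$ and $J\ge\ell_0$, the number of zones is of order $W/J_e$. So an open protocol below the threshold exposes about as many users as Theorem 1 needs in total. These users may be a minority, and a large *average* localization error does not rule them out.

### B. A Matching Decoy Protocol

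Split the area into $q\ge2$ districts of equal probability, and put $t=\tanh(\varepsilon/2)$. For each user:

1. The server names a uniformly random district.
2. If the user is there, it takes its first link and the label $\bar y=\bar y_1$. Otherwise it draws a decoy link from the link distribution conditioned on that district, and takes $\bar y=0$.
3. It sends the link and a random sign with mean $t\bar y/A$.

This combines dummy locations [8] with randomized response.

**Theorem 3 (Decoy Reports).** Suppose Assumption 1 holds, the link distribution is public, and $\varepsilon\le1$. From $N=\tilde O(q^2W/\varepsilon^2)$ such reports, the server computes a $\Delta$-accurate map in polynomial time. Given the transcript, and even the city, each user lies in each district with probability at most $e^\varepsilon/q$.

*Proof:* See Appendix B. ∎

In the setting of Theorem 2 with $n/R$ even, take the four quadrants and $\varepsilon=1/2$. No zone then has posterior probability above $0.42$, so nobody is exposed. Hence the threshold in Theorem 2 is tight up to logarithmic factors.

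## V. A Remedy via Private Aggregation

Theorem 2 shows that no redesign of local noise can go far below $W$ users without exposure. A trusted aggregator can.

### A. Algorithm with Individual Budgets

The algorithm is a private Frank–Wolfe method [9] based on the exponential mechanism [10]. A user's scores can be of order one near its own position, so noise calibrated to the largest score would be excessive. Instead, each user pays the square of its share in the feature *actually selected*. Related individual charging appears in [11], [12], [13].

Set

$$\omega=\frac\eta K,\quad T=\Big\lceil\frac{\log(1+K)}{\omega\eta}\Big\rceil,\quad\varepsilon_0=\min\Big\{\varepsilon,\frac\eta{4B}\Big\},\quad\delta_0=\min\Big\{\delta,\frac\eta{4KB}\Big\},$$

$$V=\max\Big\{\frac{5Tv}{K\eta},\Big(\frac{2Bv}\eta\Big)^2\Big\},\qquad\beta=\frac{\varepsilon_0}{12B\sqrt V\log(2/\delta_0)}.$$

**Algorithm 1: Private Obstacle Selection.** Start from $a_1=0$. For $t=1,\dots,T$:

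1. User $i$ computes $\mu_{i,t}$ and $G_{i,t}$ from (3) at $a_t$, and sets $\chi_{i,t}=\mathbb 1\{\sum_{s<t}\mu_{i,s}(x_s)^2\le V\}$.
2. It uploads $\tilde G_{i,t}(x)=\chi_{i,t}\,\mathbb 1\{\mu_{i,t}(x)^2\le V\}\,G_{i,t}(x)$.
3. The aggregator publishes one feature $x_t$, drawn with probability proportional to $\exp(\beta\sum_i\tilde G_{i,t}(x))$.
4. Set $a_{t+1}=(1-\omega)a_t+\eta\,\mathbf e_{x_t}$, where $\mathbf e_x$ is the unit vector of feature $x$.

Output $\hat\gamma=\frac1T\sum_t\gamma_{a_t}$. The sums in step 3 are not published.

**Theorem 4 (Private Construction).** For $\varepsilon,\delta\in(0,1]$, Algorithm 1 runs in polynomial time and is $(\varepsilon,\delta)$-DP for arbitrary records. Under Assumption 1, with $\eta=\Delta/205$, it is $\Delta$-accurate with

$$N=\tilde O\Big(\frac W{\varepsilon\sqrt{J_e}}\Big).$$

*Proof:* See Appendix E. ∎

### B. Optimality

**Theorem 5 (Converse).** There is $c>0$ such that, for all sufficiently large $M$ and all $W,J$, the following holds for some link distribution with uniformly placed users. Every $c$-accurate algorithm needs $N\ge cW/J_e$. If it is also $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le\varepsilon^2/M$, then

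$$N\ge\frac{cW}{\varepsilon\sqrt{J_e}}.$$

For $J\le\ell_0$, the hard cities are smoothed and the noise is i.i.d. Gaussian. For $J>\ell_0$, they have constant profiles, and the noise is bounded and dependent within a user.

*Proof:* See Appendix F. ∎

## VI. Conclusion

Up to logarithmic factors, location privacy multiplies the worst-case number of users by $\sqrt{J_e}/\varepsilon$ with a trusted aggregator, and by $J_e$ in an open protocol. The second factor applies to every noise design.

We have not optimized the constants or the dependence on $\Delta$, so the bounds make no numerical claim about the simulation in [1]. It remains open whether an open protocol can hide users more cheaply within distances much smaller than $\ell_0$.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\tau=\log(1/\eta)$ and $\phi_F=-\log\psi_F\in[0,\infty]$. For $m\in F$, let the depth $d_m\ge1$ be the chessboard distance from $m$ to the nearest cell outside $F$. Replace the loss $\phi_F$ of this cell by $\min\{\phi_F,\tau/d_m\}$.

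The capped loss is nonincreasing in height. It is therefore a nonnegative combination of the features of cell $m$, with total weight at most $\tau/d_m$. Let $a^\circ$ collect these weights. Capping only reduces loss, so $\gamma_{a^\circ}\ge\gamma$, with equality on links where no cap is active.

Suppose a cap is active at $m\in F$. The link starts at depth at most one, and neighboring cells differ in depth by at most one. So, no later than it enters $m$, it enters cells of $F$ of each depth $1,\dots,d_m$, at heights at most $z_m$. Each has capped loss at least $\tau/d_m$. Thus $\Lambda_{a^\circ}\ge\tau$, and $\gamma_{a^\circ}-\gamma\le\eta$.

Let $F$ have perimeter $P$. Its depths are at most $\min\{P,n\}$. For $t\le P$, the cells of depth at most $t$ lie within distance $Ct$ of a connected curve of length $P$, so there are at most $CPt$ of them. Summing dyadically gives $\sum_{m\in F}1/d_m\le CP\log M$. Hence $\|a^\circ\|_1\le K$. Put the remaining weight on the zero feature.

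*Lemma 2(i).* For a feature of cell $m$, the diagonal terms of $\mu(x)^2$ sum to at most $\mu(x)/J$. The other terms sum to at most

$$\nu(x)=J^{-2}\sum_{j\ne j'}\mathbb 1\{m\in\mathcal B(\mathbf p_j)\cap\mathcal B(\mathbf p_{j'})\}.$$

From distance $t$, a link crosses $m$ with probability at most $C\kappa/(1+t)$. By conditional independence,

$$\mathbb E\nu(x)\le\frac\kappa M\sum_{m'}\frac{C\kappa^2}{(1+\|\mathbf c_m-\mathbf c_{m'}\|)^2}\le\lambda.$$

*Lemma 2(ii).* For $s,s'\ge0$,

$$|e^{-s}-e^{-s'}|\le2|s-s'|/(1+s).$$

For $s'\ge s$, this follows from $e^{-s}\le1/(1+s)$. For $t=s-s'>0$, it follows from $e^{-s'}(1-e^{-t})\le\frac1{1+s'}\cdot\frac{2t}{1+t}$.

The difference $u=\gamma_a-\gamma_{a^\circ}$ has the sign of $\Lambda_{a^\circ}-\Lambda_a$. Therefore

$$w_a(\Lambda_{a^\circ}-\Lambda_a)u\ge u^2/2\ge(\gamma_a-\gamma)^2/4-\eta^2/2.$$

By Lemma 1 and (2), $\bar r-u\in[\eta,4\eta]$. Since $w_a\Lambda_a\le1$, this remainder contributes at least $\eta w_a\Lambda_{a^\circ}-4\eta$. Adding the two bounds proves (4). ∎

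## Appendix B: Proofs of Theorems 1 and 3

*Theorem 1.* Let $a_1$ be uniform with total weight $K$, and let $\beta_1=\eta/(B^2v)$. User $i$ computes (3) at $a_i$ and sends $\tilde G_i=G_i\,\mathbb 1\{\beta_1B\mu_i\le1\}$. The server sets $a_{i+1}\propto a_ie^{\beta_1\tilde G_i}$, with total weight $K$. It outputs the average of the $\gamma_{a_i}$.

For gains with $|\beta_1\tilde G_i|\le1$, the Hedge inequality [14] states that

$$\sum_i\langle a^\circ-a_i,\tilde G_i\rangle\le\frac{K\log D}{\beta_1}+\beta_1\sum_i\langle a_i,\tilde G_i^2\rangle.$$

Since $|G_i-\tilde G_i|\le\beta_1B^2\mu_i^2$ and $\tilde G_i^2\le B^2\mu_i^2$,

$$\sum_i\langle a^\circ-a_i,G_i\rangle\le\frac{K\log D}{\beta_1}+\frac\eta v\sum_i\langle a^\circ+2a_i,\mu_i^2\rangle.$$

Record $i$ is independent of $a_i$. By Lemma 2(i), the $i$th term on the right has mean at most $\eta\,\mathbb E\langle a^\circ,\mu_i\rangle+3\eta$. By (4), the $i$th term on the left has mean at least

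$$\tfrac14\mathbb E(\gamma_{a_i}-\gamma)^2+\eta\,\mathbb E\langle a^\circ,\mu_i\rangle-5\eta.$$

The terms $\eta\,\mathbb E\langle a^\circ,\mu_i\rangle$ cancel. By Jensen's inequality, the output has error at most $36\eta$ once

$$N\ge KB^2v\log D/\eta^2.\tag{5}$$

Take $\eta=\Delta/36$.

*Theorem 3.* Given the named district, the reported link has the same law whichever district the user is in. Each sign has conditional probability in $[(1-t)/2,(1+t)/2]$, and $(1+t)/(1-t)=e^\varepsilon$. Reports are independent given the city, so Bayes' rule gives the privacy claim.

The reported link follows the link distribution. Given that link, the report is real with probability $1/q$. Hence $qA/t$ times the sign is a label satisfying (2), with $qA/t$ in place of $A$. The proof of Theorem 1 uses labels only through (2). Now apply (5) with $J=1$ and $B=qA/t+2$. ∎

## Appendix C: A Family of Hard Cities

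Let $R\ge\max\{R_0,\zeta\ell_0\}$. Put $\ell=\max\{2,\zeta\ell_0/8\}$ and $s=\lceil C_0\sqrt{\ell_0}\rceil$, where $C_0\ge4$ is a large constant. For $R_0$ large in terms of $\zeta$, both $\ell+2$ and $s$ are at most $R/4$.

Users are uniform on the cell centers. Each BS is at horizontal distance $\ell$ from its user, with uniform azimuth and altitude one. The height levels lie in $[0,1]$.

In the central $R/2\times R/2$ square of each zone, mark a square array of $\lfloor R/(2s)\rfloor^2$ cells with spacing $s$. Call these cells *sites*. Their total number $k$ satisfies $cW\le k\le W/4$. Thus any set of one-cell buildings on the sites is a city consistent with Assumption 1. A link over a site starts within distance $\ell+1$ of it, and hence in the same zone.

**Lemma 3.** Let $\mathcal P_m$ be the set of links that cross site $m$ and no other site. Then

$$\mathbb P(\mathcal P_m)\ge c\zeta/W,\qquad\sum_{\text{sites }m'}\mathbb P\big(m,m'\in\mathcal B(\mathbf p)\big)\le C/W.$$

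*Proof:* From distance $t$, cell $m$ is crossed with probability at most $C/(1+t)$. The probability is at least $c/(1+t)$ if $t\le\ell$, and is zero if $t>\ell+1$. Summing over positions shows that $\mathbb P(m\in\mathcal B(\mathbf p))$ lies between $c\ell/M$ and $C\ell/M$.

Suppose a link crosses two sites at distance $d$, so that $4\le d\le\ell+2$. Let the user be at distance $t$ from the nearer one. The link passes within distance one of both centers, so the user is within $C(1+t/d)$ of the line through them. Each unit interval of $t$ therefore allows at most $C(1+t/d)$ positions. The farther site is at distance at least $(t+d)/3$, and is crossed with probability at most $C/(t+d)$.

Summing over $t\le\ell+1$, both sites are crossed with probability at most $C\ell/(Md)$. The sum of $1/d$ over sites within distance $\ell+2$ is at most $C\ell/s^2\le2C/C_0^2$. For large $C_0$, at least half of the probability of crossing $m$ thus lies in $\mathcal P_m$, and the sum in the lemma is at most $C\ell/M$. Finally, $\zeta/(2W)\le\ell/M\le8/W$. ∎

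## Appendix D: Proof of Theorem 2

Let $\mathbf b$ be uniform on $\{0,1\}^k$. Site $m$ holds a segmented obstacle taller than all links if $b_m=1$, and is empty otherwise. The *state* $X_i$ of user $i$ consists of its position and the bits of its zone. Its record is generated from $X_i$ and private randomness. Write $X=(X_1,\dots,X_N)$.

**Step 1: the transcript reveals most bits.** On $\mathcal P_m$ we have $\gamma=1-b_m$. Estimate $b_m$ by rounding the mean of $1-\hat\gamma$ over $\mathcal P_m$ to $\{0,1\}$. A wrong bit costs at least $\mathbb P(\mathcal P_m)/4$ in squared error, and the sets $\mathcal P_m$ are disjoint. So a $\Delta$-accurate protocol has average bit error $p_e\le C\Delta/\zeta$, which we may assume is at most $1/4$. By data processing and Fano's inequality,

$$I:=I(X;\Pi)\ge I(\mathbf b;\Pi)\ge k\big(1-H_2(p_e)\big).\tag{6}$$

**Step 2: this information splits over the users.** Private randomness is independent across users. Hence, given all states and the past messages, the law of user $i$'s next message depends only on $X_i$ and the past. Define

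$$\mathcal L_i(\pi,x)=\prod_{\text{messages of }i\text{ in }\pi}\frac{\mathbb P(\text{message}\mid X_i=x,\ \text{past})}{\mathbb P(\text{message}\mid\text{past})},$$

where the numerator is given by user $i$'s strategy. For real-valued messages, the ratios are Radon–Nikodym derivatives. Then $\mathbb P(\pi\mid X)=\mathbb P(\pi)\prod_i\mathcal L_i(\pi,X_i)$.

For any set $\mathcal A$ of users and any states $x_i$, even mutually inconsistent ones,

$$\sum_\pi\mathbb P(\pi)\prod_{i\in\mathcal A}\mathcal L_i(\pi,x_i)\le1.\tag{7}$$

Indeed, the summand is the probability of $\pi$ when the users in $\mathcal A$ act on the states $x_i$ and the others draw each message from its law given the past.

Let $\iota_i=\log_2\mathcal L_i(\Pi,X_i)$, so that $\sum_i\mathbb E\iota_i=I$. Applying (7) to all users except $i$ gives $\mathbb E2^{-\iota_i}\le1$. Thus $\mathbb P(\iota_i<-t)\le2^{-t}$, and the negative part satisfies $\mathbb E\iota_i^-\le2$.

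**Step 3: splice posterior samples.** Choose an integer $L\ge6/\alpha$ with $(1-\alpha)^{L-1}\le L^{-2}$. Let $(\mathbf b^1,X^1)$ be the truth. Given $\Pi$, draw $L-1$ further independent samples $(\mathbf b^j,X^j)$ from the posterior. All $L$ samples are then conditionally i.i.d.

Independently, declare each zone *forbidden* with probability $1/L$. For each user, select $j_i\in\{1,\dots,L,\bot\}$ according to the zones of $X_i^1,\dots,X_i^L$.

- *Case 1: the zones are not all equal.* Select either $\bot$ or an index whose zone is not forbidden. Do this so that, averaged over the forbidden set, each index has probability exactly $(1-L^{-2})/L$.
- *Case 2: they all equal a zone of posterior probability at least $1-\alpha$.* Set $j_i=1$. This user is $\alpha$-exposed.
- *Case 3: they all equal a zone of smaller posterior probability.* Set $j_i=\bot$.

By the supply–demand form of Hall's theorem [15], the rule in Case 1 exists if every set of indices demands no more than the probability that at least one of its zones is allowed. A set within one zone has at most $L-1$ indices, and that zone is allowed with probability $1-1/L$. A set meeting two zones has an allowed zone with probability at least $1-L^{-2}$. So the condition holds.

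Let $Y_i=X_i^{j_i}$, with $Y_i=\bot$ if $j_i=\bot$. The three cases are symmetric in the samples. By exchangeability,

$$\mathbb P(Y_i=x\mid\Pi)=(1-L^{-2})\,\mathbb P(X_i^1=x,\text{Case 1}\mid\Pi)+\mathbb P(X_i^1=x,\text{Case 2}\mid\Pi).$$

Given $\Pi$ and $X_i^1$, Case 3 has probability at most $(1-\alpha)^{L-1}$. With $\varphi=2L^{-2}$, it follows that

$$(1-\varphi)\,\mathbb P(X_i=x\mid\Pi)\le\mathbb P(Y_i=x\mid\Pi)\le\mathbb P(X_i=x\mid\Pi).\tag{8}$$

**Step 4: the spliced scenario has large entropy.** By (7), $\mathbb P(\pi)\prod_{i:Y_i\ne\bot}\mathcal L_i(\pi,Y_i)$ is a sub-probability law on transcripts for each value of $Y$. Nonnegativity of relative entropy, followed by (8), gives

$$\begin{aligned}H(Y)\ge I(Y;\Pi)&\ge\mathbb E\sum_{i:Y_i\ne\bot}\log_2\mathcal L_i(\Pi,Y_i)\\&\ge\sum_i\big((1-\varphi)\mathbb E\iota_i^+-\mathbb E\iota_i^-\big)\ \ge\ (1-\varphi)I-2N.\end{aligned}\tag{9}$$

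**Step 5: it also has a short description.** Let $f$ be the expected fraction of zones with no $\alpha$-exposed user. Three items determine $Y$.

1. The indices and the selected positions. Their entropy is at most $N\log_2(LM+1)$.
2. The differences $\mathbf b^j\oplus\mathbf b^1$ for $j\ge2$. Each sample differs from the estimate of Step 1 at average rate $p_e$. So their entropy is at most $(L-1)kH_2(2p_e)$.
3. The bits of $\mathbf b^1$ in the zones that contain a selected position.

A zone in item 3 is either allowed or contains an exposed user. The forbidden set is independent of exposure, and all zones have equally many sites. Given item 1, the entropy of item 3 is therefore at most $k(1-f/L)$.

Comparing the sum of these bounds with (6) and (9) yields

$$f\le\frac2L+L^2H_2(2p_e)+\frac{LN}k\log_2(4LM+4).$$

The first term is at most $\alpha/3$. Since $k$ is of order $W$, the other two are also at most $\alpha/3$ when the constant in the theorem is small enough. Hence $f\le\alpha$. ∎

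## Appendix E: Proof of Theorem 4

**Privacy.** On every transcript, each record satisfies $|\tilde G_t|\le B\sqrt V$ and $\sum_t\tilde G_t(x_t)^2\le2B^2V$. For two neighboring inputs, let $f_t$ be the difference of the exponents in step 3. With $\rho=3\beta B\sqrt V\le1/4$,

$$|f_t|\le\rho,\qquad\sum_tf_t(x_t)^2\le\rho^2.$$

Let $\mathbb E_t$ average over $x_t$ given the past, under the first input. The log-likelihood ratio of round $t$ is $Z_t=f_t(x_t)+\log\mathbb E_te^{-f_t}$. Put $g_t=f_t/(4\rho)$.

For $|g|\le1/4$, we have $e^{g-3g^2}\le1+g-g^2$ and $e^{-g}\le1-g+g^2$. Since $1/(4\rho)\ge1$, Jensen's inequality gives

$$\mathbb E_te^{Z_t/(4\rho)-3g_t(x_t)^2}\le\mathbb E_te^{g_t-3g_t^2}\ \mathbb E_te^{-g_t}\le1-\big(\mathbb E_t(g_t-g_t^2)\big)^2\le1.$$

Iterating gives $\mathbb Ee^{\sum_tZ_t/(4\rho)}\le e^{3/16}<2$. Therefore

$$\mathbb P\Big(\sum_tZ_t>\varepsilon_0\Big)\le2e^{-\varepsilon_0/(4\rho)}=\delta_0.$$

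So $\Pi=(x_1,\dots,x_T)$ is $(\varepsilon_0,\delta_0)$-DP.

**Two bounds along any transcript.** Fix a link, and write $\Lambda_t,w_t,x_t,\bar r_t$ for the values on it. Then $\Lambda_1=0$, $\Lambda_t\le K$, and $\Lambda_{t+1}-\Lambda_t=\omega(Kx_t-\Lambda_t)$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\log\frac{1+\Lambda_{t+1}}{1+\Lambda_t}\ge\log(1+\eta x_tw_t-\omega)\ge\tfrac\eta2x_tw_t-2\omega.$$

Summing, and using $\log(1+K)\le\omega\eta T$, gives

$$\sum_tx_tw_t\le5T/K.\tag{10}$$

Next, regard $\bar r$ as a function of $\Lambda$, and let $\Phi(\Lambda)=\int_0^\Lambda\bar r(s)/(1+s)\,ds$. Since $|\bar r|\le2$ and $|\bar r'(s)|\le e^{-s}$, we have $\Phi\le2\log(1+K)$ on $[0,K]$ and $|\Phi''(s)|\le3/(1+s)^2$. Between $\Lambda_t$ and $\Lambda_{t+1}$, we have $1+s\ge(1+\Lambda_t)/2$. Taylor's theorem then gives

$$\Phi(\Lambda_{t+1})-\Phi(\Lambda_t)\ge\omega w_t\bar r_t(Kx_t-\Lambda_t)-6\eta^2x_tw_t-6\omega^2.$$

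With (10), for every $t_0\le T$,

$$\sum_{t\le t_0}w_t\bar r_t(Kx_t-\Lambda_t)\le38\eta T.\tag{11}$$

**A participating user.** For any record, define

$$\Psi=\sum_t\big(K\tilde G_t(x_t)-\langle a^\circ,\tilde G_t\rangle\big),\qquad|\Psi|\le2KBT.$$

In step 3, the expected total score of $x_t$ is within $\log D/\beta$ of the maximum. By symmetry among the users, record 1 satisfies

$$\mathbb E\Psi\ge-\frac{KT\log D}{\beta N}\ge-\eta T\quad\text{if }N\ge\frac{K\log D}{\beta\eta}.\tag{12}$$

**A fresh user.** Let $\Psi'$ be the same quantity for a fresh record, evaluated on the same transcript. For this record, put

$$\Omega=\mathbb E\sum_t\chi_t\langle a^\circ,\mu_t\rangle,\qquad\mathcal E=\mathbb E\sum_t\frac{\chi_t}J\sum_j(\gamma_{a_t}-\gamma)^2(\mathbf p_j).$$

The indicators $\chi_t$ depend only on the links and $\Pi$, and equal one on an initial interval. We may thus average over the noise and apply (11) and (4) to each link:

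$$\mathbb E\sum_t\chi_t\big(KG_t(x_t)-\langle a^\circ,G_t\rangle\big)\le43\eta T-\eta\Omega-\mathcal E/4.$$

The fresh record is independent of $\Pi$. Lemma 2(i) and (10) give

$$\mathbb E\sum_t\mu_t(x_t)^2\le5Tv/K,\qquad\mathbb E\sum_t\chi_t\langle a^\circ,\mu_t^2\rangle\le v(\Omega+T).\tag{13}$$

Also, $|\tilde G_t-\chi_tG_t|\le\chi_tB\mu_t^2/\sqrt V$ and $Bv/\sqrt V\le\eta/2$. Consequently,

$$\mathbb E\Psi'\le46\eta T-\eta\Omega/2-\mathcal E/4.\tag{14}$$

Finally, (10) gives $\mathbb E|\Psi'|\le B(5T+\Omega)$.

**Comparison.** We use the principle that DP implies generalization [16]. Suppose $Z,Z'\in[-t,t]$ have $(\varepsilon,\delta)$-indistinguishable laws, with $\varepsilon\le1$. Integrating the tails of their positive and negative parts gives

$$\mathbb EZ\le\mathbb EZ'+2\varepsilon\,\mathbb E|Z'|+2\delta t.\tag{15}$$

By DP, this applies to $\Psi,\Psi'$ with parameters $(\varepsilon_0,\delta_0)$. The last two terms sum to at most $\frac\eta2(5T+\Omega)+\eta T$. Combining this with (12) and (14), the terms in $\Omega$ cancel, and $\mathcal E\le204\eta T$.

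By (13) and Markov's inequality, $\mathbb P(\chi_T=0)\le\eta$. Squared errors are at most one, so the averaged output has error at most $205\eta$. Since $T/K$ and $v$ are $\tilde O(1)$, we have $V=\tilde O(v)$. The requirement in (12) is therefore $N=\tilde O(K\sqrt v/\varepsilon)$, as claimed. ∎

## Appendix F: Proof of Theorem 5

We use the score attack of [17]. Take the layout of Appendix C with one zone and $\zeta=1/4$. Index the cities by $\mathbf h\in[0,1]^k$.

- If $J\le\ell_0$, site $m$ holds a smoothed obstacle of height $h_m$, and the noise is i.i.d. standard Gaussian. One record has Fisher information $J\,\mathbb E[\nabla\gamma\nabla\gamma^{\mathsf T}]$, where $|\partial_m\gamma|\le\mathbb 1\{m\in\mathcal B(\mathbf p)\}$. By Lemma 3, its absolute row sums are at most $CJ/W$.
- If $J>\ell_0$, site $m$ has constant profile $(1+2h_m)/4$. Each user draws an independent Bernoulli variable with this mean for each site within distance $\ell+1$. A measurement is the product of these variables over the sites crossed, so Assumption 1 holds. Append the variables to the record. The Fisher information is then diagonal, with entries at most $C\ell^2/M\le C\ell_0/W$.

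In both cases, the gradient $\boldsymbol\sigma_i$ of the log-likelihood of record $i$ has mean zero. Its covariance has operator norm at most $\Gamma:=CJ_e/W$.

On $\mathcal P_m$, the gains of two cities differ by at least $|h_m-h_m'|/6$. Let $\hat{\mathbf h}\in[0,1]^k$ index a map closest to $\hat\gamma$ in mean square. Lemma 3 and the triangle inequality give

$$\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2\le C\Delta W\le k/160$$

for sufficiently small $\Delta$.

Draw the $h_m$ independently with density $30t^2(1-t)^2$, whose Fisher information is $40$. Let $\boldsymbol\sigma_0$ be the gradient of the log prior. The density vanishes on the boundary, so integration by parts gives

$$\mathbb E\Big\langle\hat{\mathbf h}-\mathbf h,\ \boldsymbol\sigma_0+\sum_{i=1}^N\boldsymbol\sigma_i\Big\rangle=k.$$

By Cauchy–Schwarz, the prior term is at most $k/2$. With $Z_i=\langle\hat{\mathbf h}-\mathbf h,\boldsymbol\sigma_i\rangle$, we obtain

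$$\sum_{i=1}^N\mathbb EZ_i\ge k/2.\tag{16}$$

The left side is at most $\sqrt{(k/160)Nk\Gamma}$. Hence $N\ge40/\Gamma$, which is the first claim.

For the second claim, define $Z_i'$ with the same $\boldsymbol\sigma_i$, but compute $\hat{\mathbf h}$ after replacing record $i$ by a conditionally independent copy. Then

$$\mathbb EZ_i'=0,\qquad\mathbb EZ_i'^2\le k\Gamma,\qquad\mathbb EZ_i^2\le k^2\Gamma.$$

Clipping at $\pm t$ changes each mean by at most $k^2\Gamma/t$. By DP and (15),

$$\mathbb EZ_i\le2\varepsilon\sqrt{k\Gamma}+2\delta t+2k^2\Gamma/t.$$

Take $t=k^{3/2}\sqrt\Gamma/\varepsilon$. Since $\delta\le\varepsilon^2/k$, this gives $\mathbb EZ_i\le6\varepsilon\sqrt{k\Gamma}$. By (16),

$$N\ge\frac{\sqrt{k/\Gamma}}{12\varepsilon}\ge\frac{cW}{\varepsilon\sqrt{J_e}}.\qquad∎$$
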